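# When Does the Sum Channel Reveal Only the Sum? Private Random Orthogonalization in Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random orthogonalization aggregates federated learning (FL) updates at a base station (BS) that estimates only the sum of the clients' channels. We ask whether this ignorance can replace the secret keys of secure aggregation, so that the BS learns the sum of the updates and nothing else. Suppose that $d$-dimensional updates are sent to $M$ antennas in one Rayleigh fading block of $T$ slots, and that at least $n$ clients do not collude with the BS. As $M$ grows with the other parameters fixed, we prove that the smallest error over all keyless private schemes is $\Theta(M^{-D/(2d)})$, where
$$D=T+\frac{(T-1)(n-T)^+}{n-1}.$$
For $T>n$, the optimum is attained by one common pilot with the data power reduced to order $M^{-1/2}$, and a single strong signal direction is also necessary. For $T<n$, it is attained by adding local lattice masks. If privacy must hold against any number of antennas, the same formula holds with $T$ replaced by $\min(T,n)$.

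## I. Introduction

A server in FL needs only the sum of the clients' updates, while an individual update can expose the data behind it. Secure aggregation therefore requires that the server learn nothing beyond the sum. Over separate links, this takes correlated secret keys. Zhao and Sun [4] show that $K$ clients need $K-1$ key symbols for each symbol of the sum.

Over-the-air computation suggests a way to avoid keys. In the *random orthogonalization* method of Wei, Shen, Yang and Poor [1], [2], all clients send the same pilot, and the BS projects the data slots onto the resulting sum channel. Amiri et al. [3] use a closely related combiner. Wei et al. remark that avoiding individual decoding improves privacy, but they do not quantify this. A curious BS need not stop at the prescribed projection. By correlating the data slots with each other, it obtains $\sum_k x_kx_k^{\mathsf T}$ as well as $\sum_kx_k$. With two clients, this reveals both updates up to their order.

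This paper asks how accurately a BS without individual channel knowledge can learn the sum if it may learn nothing else. We determine the answer up to factors independent of $M$, over all randomized nonlinear encoders and all receivers. The answer changes form at $T=n$. In longer blocks, the leaking second-order term is best hidden below the noise, and the common-pilot structure of [1] is optimal. In shorter blocks, it is better to randomize that term with masks whose sum the BS can remove. One counting lemma gives the converse in both regimes.

Keyless secure summation has been studied for fixed multiple-access channels by Vatedka, Kashyap and Thangaraj [5] and by Hayashi [6], and in [7] for gains known only to the receiver. In our setting, the privacy comes from gains that the receiver does not know. Song [8] exploits such ignorance at an external eavesdropper, and Ishai et al. [9] obtain secure summation from an unknown permutation of the messages. Noncoherent aggregation by energy modulation [10], [11] is private when one slot per block is used, which corresponds to $D=1$. To our knowledge, neither a larger exponent nor a converse was known.

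Several tools are borrowed. The power back-off resembles the square-root law of covert communication [12]. The masks are in the spirit of aligned cooperative jamming [13], and their analysis follows the Fourier approach to projection theorems [14]. The factor $n-1$ in the converse has the same origin as the key bound in [4].

Section II gives the model and Section III the scheme. Section IV proves the matching bounds. Section V evaluates them, and Section VI concludes.

## II. System Model

### A. FL Model

We consider one aggregation round. Client $k\in[K]$ holds an update $x_k\in[-1,1]^d$ and independent private coins. The clients and the BS also see public randomness $\omega$. There are no shared secrets and no feedback. The BS receives $Y$ and outputs $\hat x(\omega,Y)$.

Fix $2\le n\le K$ and $0<\delta<1/(4K)$.

1. **Accuracy.** A scheme has *error* $\rho$ if $\Pr\{\|\hat x-\sum_kx_k\|_\infty>\rho\}\le\delta$ for all inputs.
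2. **Privacy.** For a set $\mathcal H$ of honest clients, the *view* $V$ consists of $\omega$, $Y$, and the inputs and coins of the other clients. A scheme is *private* if, whenever $|\mathcal H|\ge n$, any two input tuples that agree outside $\mathcal H$ and have the same sum give views within total variation (TV) distance $\delta$.

All parties follow the protocol.

### B. Communication Model

A block has $T\ge2$ slots, pilots included. Client $k$ maps its input, its coins and $\omega$ to $s_k\in\mathbb C^T$, with $\mathbb E\|s_k\|^2\le T$ for every input. The BS receives
$$Y=\sum_{k}h_ks_k^H+W\in\mathbb C^{M\times T}.$$
As in [2], the entries of $h_k$ are $\mathcal{CN}(0,1/M)$ and those of $W$ are $\mathcal{CN}(0,\sigma^2/M)$, all independent, with $\sigma^2=1/\mathsf{SNR}>0$. The clients know nothing about the channel realization, and the BS knows only what $Y$ reveals.

Write $\epsilon=M^{-1/2}$ and $t=T-1$. Matrix norms are Frobenius norms. Positive constants $c,C$ may depend on $K,T,d,\sigma,\delta$, but not on $M$. Define
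$$G=\sum_ks_ks_k^H,\qquad G_{\mathcal H}=\sum_{k\in\mathcal H}s_ks_k^H,\qquad \Sigma=G+\sigma^2I.$$
Given the signals, the columns of $\sqrt M\,Y^H$ are i.i.d. $\mathcal{CN}(0,\Sigma)$. The law $P_G$ of $Y$ thus depends only on $G$, as is well known [15].

We call a scheme *strongly private* if it remains private when $G$ is added to the view. This protects against a BS that understates its number of antennas or overstates its noise.

**Lemma 1 (Channel resolution).** *For fixed signals,*

*(a) $\mathrm{TV}(P_G,P_{G'})\le\|G-G'\|/(2\sigma^2\epsilon)$;*

*(b) $\mathbb E|(Y^HY-\Sigma)_{ij}|^2=\epsilon^2\Sigma_{ii}\Sigma_{jj}$, and hence $\mathbb E\|Y^HY-\Sigma\|\le\epsilon\operatorname{tr}\Sigma$.*

*Proof.* The two Kullback–Leibler divergences between $P_G$ and $P_{G'}$ add up to
$$M\operatorname{tr}\big[\Sigma^{-1}(G-G')\Sigma'^{-1}(G-G')\big]\le M\|G-G'\|^2/\sigma^4 .$$
Pinsker's inequality gives (a). Part (b) is the variance of a complex Gaussian sample covariance. ∎

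## III. Private Random Orthogonalization

Consider first the method of [1] with an adjustable data amplitude: $T=d+1$ and $s_k=(1,\beta x_k)$, with $\beta\le1$. By Lemma 1, projecting onto the received pilot and dividing by $\beta$ gives an unbiased estimate of the sum, with
$$\text{variance per entry}\le\frac{(K+\sigma^2)(K\beta^2+\sigma^2)}{M\beta^2},\qquad \text{TV leakage}\le\frac{Kd\beta^2\sqrt M}{\sigma^2}.\tag{1}$$
If $\beta^2\sqrt M\to\infty$, Lemma 1(b) lets the BS distinguish $x_1=x_2=0$ from any fixed $x_1=-x_2\ne0$ with probability tending to one. The original method is therefore not private for large $M$. It becomes private when $\beta^2$ is a small multiple of $M^{-1/2}$, but the error bound then worsens from $M^{-1/2}$ to $M^{-1/4}$.

The following three steps recover this loss.

**(1) Digit splitting.** Each client spreads its update over $J=2T-1$ integers. Ordinary digits would leak through their carries, so we randomize the carries.

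**Lemma 2 (Private digits).** *There is a constant $C_0$ with the following property. For any positive integers $N_1,\dots,N_J$, there is a randomized map $x_k\mapsto a_k\in\mathbb Z^J$ with $|a_{k,j}|\le C_0N_j$ such that:*

*(a) $\sum_ka_k$ determines $\sum_kx_k$ to within $C_0(\prod_jN_j)^{-1/d}$ in each entry;*

*(b) if two input tuples have the same sum over $\mathcal H$, their digits can be coupled to have the same sum over $\mathcal H$ with probability at least $1-\delta/2$.*

*Proof.* Put
$$P_j=\prod_{i<j}N_i,\quad Q=\lfloor P_{J+1}^{1/d}\rfloor,\quad L=\lceil 2K(d+J)/\delta\rceil,\quad b=2K(Q+L)+1.$$
A client draws $\xi_1,\dots,\xi_d,\zeta_1,\dots,\zeta_{J-1}$ independently and uniformly from $\{0,\dots,L-1\}$. It sets $q_i=\lfloor Qx_i\rfloor+\xi_i$ and $w=\sum_iq_ib^{i-1}$. It expands $w=\sum_ja_j^\circ P_j$ with $0\le a_j^\circ<N_j$ for $j<J$, and outputs
$$a=a^\circ+\sum_{j<J}\zeta_j(N_j\mathbf e_j-\mathbf e_{j+1}),$$
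where $\mathbf e_j$ are the unit vectors. Since $|w|\le b^d\le CP_{J+1}$, the digit bounds hold.

For (a), note that $\sum_ja_jP_j=w$, so the digit sums determine $\sum_kw_k$. Its balanced base-$b$ digits are the numbers $\sum_kq_{k,i}$. Dividing them by $Q$ gives the sum to within $KL/Q$.

For (b), the two values of $\sum_{\mathcal H}\lfloor Qx_{k,i}\rfloor$ differ by at most $K$. Shifting one honest client's $\xi$ equalizes $\sum_{\mathcal H}w_k$, except with probability $dK/L$. The difference $y$ between the two values of $\sum_{\mathcal H}a_k^\circ$ then satisfies $\sum_jy_jP_j=0$. Hence
$$y=\sum_{j<J}c_j(N_j\mathbf e_j-\mathbf e_{j+1}),\qquad c_j=\sum_{i\le j}y_iP_i/P_{j+1},$$
where the $c_j$ are integers with $|c_j|\le K$. Shifting the same client's $\zeta$ cancels $y$, except with probability $JK/L$. ∎

**(2) Uplink transmission.** Client $k$ groups its last $2t$ digits into $\tilde a_k\in\mathbb Z[\mathrm i]^t$. With $A=3T(4K+\sigma^2)/\delta$ and a mask $\mu_k$, it forms
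$$p_k=1+A\epsilon a_{k,1},\qquad v_k=\mu_k+A\epsilon\tilde a_k,\qquad s_k^0=p_k^{-1/2}\begin{pmatrix}p_k\\ v_k\end{pmatrix}.$$
The first slot is a common pilot whose energy carries one digit. The Gram matrix of these vectors is
$$G^0=\begin{pmatrix}\sum_kp_k&\sum_kv_k^H\\ \sum_kv_k&\Psi\end{pmatrix},\qquad \Psi=\sum_k\frac{v_kv_k^H}{p_k}.\tag{2}$$
The first column carries the sum, and $\Psi$ must be hidden. Let $N_1=\lfloor\kappa/\epsilon\rfloor$ for a small constant $\kappa$. There are two modes.

*Back-off mode.* Take $\mu_k=0$ and $N_j=\lfloor\kappa/\sqrt\epsilon\rfloor$ for $j\ge2$. Send $s_k=s_k^0$.

*Masked mode, for $T\le n$.* Let $\Lambda=\lceil A'\epsilon^{-t/(2n-2)}\rceil$ for a large constant $A'$, and let $N_j=\lfloor\kappa/(\epsilon\Lambda)\rfloor$ for $j\ge2$. Take
$$\mu_k=\tfrac14(g_k+z_k/\Lambda),\qquad s_k=s_k^0+\epsilon\gamma_k .$$
Here $g_k\sim\mathcal{CN}(0,I_t)$ is public. The vector $z_k\in\mathbb Z[\mathrm i]^t$ is private, with real coordinates uniform on $\{0,\dots,\Lambda-1\}$. The jitter $\gamma_k\sim\mathcal{CN}(0,I_T)$ is also private. All of these are independent.

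In both modes $\mathbb E\|\mu_k\|^2\le3t/16$. For small $\kappa$ and large $M$, we thus have $p_k\in[1/2,2]$ and $N_j\ge1$, and the energy constraint holds.

**(3) Receiver computation.** The BS computes the first column of $Y^HY-\sigma^2I$, that is, it projects every slot onto the received pilot. By Lemma 1(b), and since the jitter changes $G^0$ by at most $3KT\epsilon$ in mean,
$$\mathbb E\|Y^HY-\sigma^2I-G^0\|\le T(4K+\sigma^2)\epsilon .$$
With probability at least $1-\delta$, every entry is therefore accurate to $A\epsilon/3$. In back-off mode, rounding gives $\sum_ka_k$.

In masked mode, the BS first subtracts $\frac14\sum_kg_k$ from the last $t$ entries and reduces each real coordinate modulo $1/(4\Lambda)$ into a centered interval. This removes the masks without wrapping the data, because $A\epsilon(KC_0N_j+\frac13)<1/(8\Lambda)$ for $j\ge2$ and small $\kappa$.

Lemma 2(a) now gives
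$$\rho\le C\epsilon^{T/d}\ \ \text{(back-off)},\qquad \rho\le C\epsilon^{(2T-1-t^2/(n-1))/d}\ \ \text{(masked)}.\tag{3}$$

**Remark 1.** With the $T=d+1$ slots used in [1], the back-off error is $O(M^{-(d+1)/(2d)})$. This is no worse in order than the non-private method of [1]. The extra digits occupy the quadrature component, which that method leaves idle.

## IV. Performance Analysis

We first bound the error of an arbitrary private scheme. We then prove that the two modes are private, and combine the results.

### A. Lower bounds

The BS knows $G$ to within $O(\epsilon)$. Privacy requires that many distinguishable signal tuples be consistent with this knowledge, so we count them. For $\Gamma\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_T$, define
$$\Phi(\Gamma)=(1+\lambda_1/\epsilon)^{(n-1)T}\prod_{j=2}^T(1+\lambda_j/\epsilon)^{n-T}.\tag{4}$$

**Lemma 3 (Counting decompositions).** *Fix $B\ge1$. The tuples $(s_ks_k^H)_{k\le n}$ with $\|\sum_{k\le n}s_ks_k^H-\Gamma\|\le B\epsilon$ can be covered by $O(\Phi(\Gamma))$ sets of diameter $O(\epsilon)$. The implied constants depend only on $n,T,B$.*

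*Proof.* By scaling and a unitary change of basis, assume that $\epsilon=1$ and $\Gamma=\operatorname{diag}(b_1^2,\dots,b_T^2)$ with $b_1\ge\dots\ge b_T\ge0$. The rows $r_j\in\mathbb C^n$ of $[s_1,\dots,s_n]$ satisfy
$$|\langle r_i,r_j\rangle-b_j^2\mathbf 1\{i=j\}|\le B.\tag{5}$$
Let $q$ be the number of $b_j$ exceeding a large constant $b_*$. If $q=0$, the set is bounded and $\Phi\asymp1$, so assume $q\ge1$.

All rows have norm $O(b_1)$. Locating them to within $1/b_1$ therefore locates every $s_ks_k^H$ to within $O(1)$. We cover the rows in order by balls of radius $1/b_1$, with centers $\hat r_j$.

Multiplying the $s_k$ by phases, we may take $r_1$ real. It lies in a shell in $\mathbb R^n$ of radius $b_1$ and thickness $O(1/b_1)$. This takes $O(b_1^{2(n-1)})$ balls.

By (5), the vectors $\hat r_i/b_i$, $i\le q$, have Gram matrix $I+O(b_*^{-2})$. For large $b_*$ they form a well-conditioned basis of their span. In particular, $q\le n$ unless the set is empty.

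For $j\ge2$, let $\mathcal S_j$ be the span of the $\hat r_i$ with $i\le\min(j-1,q)$. For these $i$ we have $\langle r_j,\hat r_i/b_i\rangle=O(1/b_i)$. The projection of $r_j$ onto $\mathcal S_j$ thus has norm $O(1)$ and takes $O(\prod_i(b_1/b_i)^2)$ balls. For the orthogonal component there are two cases.

- If $j\le q$, it lies in a shell in $\mathbb C^{n-j+1}$ of radius $b_j$ and thickness $O(1/b_j)$. This takes $O\big((b_1b_j)^{2(n-j)+1}b_1/b_j\big)$ balls.
- If $j>q$, it lies in a bounded subset of $\mathbb C^{n-q}$. This takes $O(b_1^{2(n-q)})$ balls.

Now redefine $b_j=1$ for $j>q$. In both cases, row $j$ takes $O\big(b_1^{2n}b_j^{2(n-j)}\prod_{i<j}b_i^{-2}\big)$ balls. The product over all rows is
$$O\Big(b_1^{2(n-1)T}\prod_{j\ge2}b_j^{2(n-T)}\Big)=O(\Phi(\Gamma)).\qquad∎$$

**Lemma 4 (Privacy needs many decompositions).** *Consider a private scheme with error $\rho$. Let $\mathcal X\subset[-1,1]^d$ be a grid of spacing $3\rho$ with $|\mathcal X|\ge(2/(3\rho))^d$. Let $\mathcal H=[n]$, draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal X$, and set the other inputs to zero. With probability at least $1-4K\delta$,*
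$$\operatorname{tr}G_{\mathcal H}\le nT/\delta\qquad\text{and}\qquad\Phi(G_{\mathcal H})\ge c\rho^{-d(n-1)}.$$

*Proof.* Put $B=\max\{1,\,1/(\delta\sigma^2),\,T(K+\sigma^2)/\delta\}$. Partition the Hermitian matrices into cubes of diameter $\epsilon/B$, and let $Z_k$ be the cube containing $s_ks_k^H$.

*Step 1: each cube determines an input.* Given $(\omega,Z_k)$, draw the other clients' inputs and coins afresh. Replace $s_ks_k^H$ by a fixed positive semidefinite point of $Z_k$, and simulate $Y$. Run the receiver, subtract the other inputs and round to $\mathcal X$. By accuracy and Lemma 1(a), this returns $x_k$ except with probability $2\delta$. The maximum a posteriori rule $\phi_k(\omega,Z_k)$ does at least as well.

*Step 2: the view gives a short list.* Let $\hat G$ be the projection of $Y^HY-\sigma^2I-\sum_{k>n}s_ks_k^H$ onto the positive semidefinite cone. Let $\mathcal E$ be the event that all $\phi_k$ are correct, $\|\hat G-G_{\mathcal H}\|\le B\epsilon$, and $\operatorname{tr}G_{\mathcal H}\le nT/\delta$. Lemma 1(b) and Markov's inequality give $\Pr(\mathcal E)\ge1-(2n+2)\delta$.

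Take every $n$-tuple of cubes that meets the set in Lemma 3 for $\Gamma=\hat G$, and apply $\phi_1,\dots,\phi_n$ to it. This gives a list $\mathcal L(V)$ of input tuples. On $\mathcal E$, the list contains $x=(x_1,\dots,x_n)$, and
$$|\mathcal L(V)|\le C\Phi(\hat G)\le C\Phi(G_{\mathcal H}).$$
The last step uses Weyl's eigenvalue inequality.

*Step 3: privacy forces a long list.* Resample $x$ conditionally on its sum, and let $V'$ be the view in an independent run on the new inputs. By privacy, $(x,V)$ and $(x,V')$ are within TV distance $\delta$. Given its sum, $x$ is uniform and independent of $V'$. The sum takes at most $n^d|\mathcal X|$ values. Hence, for every $\ell$,
$$\Pr\{x\in\mathcal L(V),\ |\mathcal L(V)|\le\ell\}\le\delta+\ell\,n^d|\mathcal X|^{1-n}.$$
Take $\ell=\delta n^{-d}|\mathcal X|^{n-1}$. Then $\mathcal E$ holds and $|\mathcal L(V)|>\ell$ with probability at least $1-(2n+4)\delta\ge1-4K\delta$. ∎

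### B. Privacy analysis

By Lemma 2(b), it suffices to prove a TV bound of $\delta/2$ for two fixed digit tuples with the same sum over $\mathcal H$.

In back-off mode, the two matrices $G_{\mathcal H}$ differ only in the block $\Psi$, which has norm at most $C\kappa^2\epsilon$. Lemma 1(a) gives TV distance at most $C\kappa^2$. This mode is thus private for small $\kappa$.

In masked mode, the data move $\Psi$ by much more than $\epsilon$. Given their sum, $n$ honest masks take about $\Lambda^{2t(n-1)}\gtrsim\epsilon^{-t^2}$ values. This is just enough to fill the $t^2$-dimensional range of $\Psi$ at resolution $\epsilon$, and the next lemma shows that they do.

**Lemma 5 (Masking).** *Let $T\le n$. For large enough $A'$, small enough $\kappa$, and all large $M$, the masked mode is strongly private.*

*Proof.* The view, including $G$, is generated from $(g,G_{\mathcal H})$ in the same way under both digit tuples. It suffices to compare the laws of this pair. In this proof, all sums, including those in (2), run over $\mathcal H$. Primes on random quantities refer to the second digit tuple. Put $u=\sum_kz_k$ and $\alpha=\delta/8$. The constants $c,C$ do not depend on $A'$ or $\kappa$.

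*Step 1: the jitter hides changes of order $\epsilon$.* Since $|\mathcal H|\ge T$, a $T\times|\mathcal H|$ signal matrix with Gram matrix $\Gamma$ equals $[\Gamma^{1/2},0]U$ for some unitary $U$. The jitter is unitarily invariant, so the law $\mathcal K(\Gamma)$ of the Gram matrix after jitter depends only on $\Gamma$. Moreover,
$$\mathrm{TV}(\mathcal K(\Gamma),\mathcal K(\Gamma'))\le\frac{\|\Gamma^{1/2}-\Gamma'^{1/2}\|}{\epsilon}\le\frac{\|\Gamma-\Gamma'\|}{\epsilon\sqrt{\lambda_{\min}(\Gamma)}}.\tag{6}$$
The first inequality is Pinsker's for a Gaussian shift. For the second, take matrix entries between the two eigenbases and use $|\sqrt\lambda-\sqrt{\lambda'}|\le|\lambda-\lambda'|/\sqrt\lambda$.

To bound $\lambda_{\min}(G^0)$, form a square matrix from $T$ of the vectors $s_k^0$. Its first row has norm at least one. Given $z$, the other rows are independent Gaussian vectors with covariance at least $I/32$. Each lies within distance $r$ of the span of the earlier rows with probability at most $32r^2$. This bounds the determinant from below, and Markov's inequality bounds the norm from above. Hence $\Pr\{\lambda_{\min}(G^0)<c_1^2\}\le\alpha$ for a constant $c_1\in(0,1]$.

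Let $\Xi$ be an independent standard Gaussian element of the real $t^2$-dimensional space of Hermitian matrices, and put $\nu=\alpha c_1\epsilon/(2t)$. We will show that
$$\mathrm{TV}\big((g,u,\Psi+\nu\Xi),\,(g,u',\Psi'+\nu\Xi')\big)\le2\alpha.\tag{7}$$
Assume (7), and couple the two triples to agree with probability at least $1-2\alpha$. When they agree, the two matrices (2) have the same first row and column. They then differ by at most $\nu(\|\Xi\|+\|\Xi'\|)$, whose mean is at most $2t\nu$. By (6), the laws of $(g,G_{\mathcal H})$ are within $2\alpha+\alpha+\alpha=\delta/2$, as required.

*Step 2: reduction to a Fourier integral.* For Hermitian $\Theta$, define
$$\chi(u_0,\Theta)=\mathbb E\big[\mathbf 1\{u=u_0\}e^{\mathrm i\operatorname{tr}\Theta\Psi}\,\big|\,g\big],\qquad \|\chi\|_\Theta^2=\Lambda^{2t}\,\mathbb E_g\sum_{u_0}|\chi(u_0,\Theta)|^2 .$$
The variable $u$ takes at most $(K\Lambda)^{2t}$ values, and $\mathbb E\|\Psi+\nu\Xi\|\le C$. Discard the event $\|\Psi+\nu\Xi\|>B$, and apply the Cauchy–Schwarz inequality and Plancherel's identity. For every $B>0$, the left side of (7) is at most
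$$C/B+CB^{t^2/2}\,\mathcal I^{1/2},\qquad \mathcal I=\int\|\chi-\chi'\|_\Theta^2\,e^{-\nu^2\|\Theta\|^2}d\Theta .$$
It therefore suffices to make $\mathcal I$ smaller than any prescribed constant.

With the same $z$ in both experiments, $\|\Psi-\Psi'\|\le C\kappa(1+\|g\|^2)$. Also $\Pr\{u=u_0\}\le\Lambda^{-2t}$. Thus
$$\|\chi-\chi'\|_\Theta^2\le C\kappa^2\|\Theta\|^2.\tag{8}$$

For large $\Theta$, we bound $\chi$ and $\chi'$ separately. With $\check z$ an independent copy of $z$,
$$\|\chi\|_\Theta^2=\Lambda^{2t}\,\mathbb E\Big[\mathbf 1\Big\{\sum_kz_k=\sum_k\check z_k\Big\}e^{\mathrm i\operatorname{tr}\Theta(\Psi(z)-\Psi(\check z))}\Big].$$
The terms quadratic in $g$ cancel, and $g_k$ enters the phase only through
$$2\operatorname{Re}\,g_k^H\Theta(z_k-\check z_k)/(16p_k\Lambda).$$
Averaging over $g_k$ gives a factor of modulus at most $\exp(-c\|\Theta(z_k-\check z_k)\|^2/\Lambda^2)$. Keep these factors for $m=n-1$ honest clients. At least one honest client remains, and averaging the indicator over its mask gives at most $\Lambda^{-2t}$. Hence
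$$\|\chi\|_\Theta^2,\ \|\chi'\|_\Theta^2\le\mathbb E\,e^{-c\|\Theta\Delta\|^2},\tag{9}$$
where $\Delta$ is the $t\times m$ matrix with columns $(z_k-\check z_k)/\Lambda$. Note that $m\ge t$.

*Step 3: integration.* Obtain $\tilde\Delta$ by adding an independent uniform variable on $[0,1/\Lambda)$ to each real coordinate of $\Delta$. Then $\tilde\Delta$ has density at most one and is supported in $[-1,1]^{2tm}$. Also $\|\tilde\Delta-\Delta\|\le\eta/2$, where $\eta=2\sqrt{2tm}/\Lambda$.

Let $\varsigma_1\ge\dots\ge\varsigma_t$ be the singular values of $\tilde\Delta$. They are bounded. By the Jacobian of the complex singular value decomposition [16], their joint density is at most
$$C\prod_i\varsigma_i^{2(m-t)+1}\prod_{i<j}(\varsigma_i^2-\varsigma_j^2)^2\le C\prod_i\varsigma_i^{2(m-t)+1+4(t-i)}.\tag{10}$$

Let $r$ be the number of $\varsigma_i$ exceeding $\eta$. For $i\le r$, the $i$-th singular value of $\Delta$ is at least $\varsigma_i/2$. In the eigenbasis of $\Delta\Delta^H$, row $i$ of $\Theta$ has $2(t-i)+1$ real coordinates on or to the right of the diagonal. For $i\le r$, each has weight at least $\varsigma_i^2/4$ in $\|\Theta\Delta\|^2$. Gaussian integration gives
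$$\int e^{-c\|\Theta\Delta\|^2-\nu^2\|\Theta\|^2}d\Theta\le C\nu^{-(t-r)^2}\prod_{i\le r}\varsigma_i^{-2(t-i)-1}.\tag{11}$$

In the product of (10) and (11), each $\varsigma_i$ with $i\le r$ has exponent $2(m-i)\ge0$. Integrating the remaining $\varsigma_i$ over $[0,\eta]$ gives $C\Lambda^{-2(t-r)(m-r)}$. Each $r<t$ therefore contributes at most
$$C\big(\nu^{-(t-r)}\Lambda^{-2(m-r)}\big)^{t-r}\le C/A'$$
to the mean of (11). Here we used $\Lambda\ge A'\epsilon^{-t/(2m)}$ and $t(m-r)/m\ge t-r$.

If $r=t$, then $\|\Theta\tilde\Delta\|\ge\eta\|\Theta\|$, and so $\|\Theta\Delta\|\ge\|\Theta\tilde\Delta\|/2$. The contribution of this case over $\|\Theta\|>R$ is at most
$$\varphi(R)=\int_{[-1,1]^{2tm}}\int_{\|\Theta\|>R}e^{-c\|\Theta X\|^2/4}\,d\Theta\,dX .$$
This function does not depend on $M$, $A'$ or $\kappa$. The calculation in (10) and (11) with $r=t$ shows that $\varphi(0)<\infty$, so $\varphi(R)\to0$ as $R\to\infty$.

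Using (8) for $\|\Theta\|\le R$ and (9) for $\|\Theta\|>R$, we obtain
$$\mathcal I\le C\kappa^2R^{t^2+2}+C/A'+4\varphi(R).$$
Choosing $R$ and $A'$ large, and then $\kappa$ small, proves (7). ∎

### C. Optimal error

Define
$$D(T)=T+\frac{(T-1)(n-T)^+}{n-1}.$$

**Theorem 1 (Optimal private aggregation).** *Fix $K,n,T,d,\sigma,\delta$ as in Section II. As $M\to\infty$, the infimum of the error over all private schemes is*
$$\Theta\big(M^{-D(T)/(2d)}\big).$$
*Over all strongly private schemes, it is*
$$\Theta\big(M^{-D(\min(T,n))/(2d)}\big).$$

*Proof.* For $T\le n$, use the masked mode. It is strongly private by Lemma 5, and its exponent in (3) satisfies $2T-1-t^2/(n-1)=D(T)$. For $T>n$, use the back-off mode for privacy, and the masked mode on $n$ slots for strong privacy.

For the converse, the event in Lemma 4 has positive probability. On it, all eigenvalues of $G_{\mathcal H}$ are bounded, so (4) gives
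$$c\rho^{-d(n-1)}\le\Phi(G_{\mathcal H})\le C\epsilon^{-(n-1)T-(T-1)(n-T)^+}.$$
Thus $\rho\ge c\epsilon^{D(T)/d}$.

It remains to treat strong privacy with $T>n$. The view then determines $G_{\mathcal H}$, and hence an $n$-dimensional subspace containing $s_1,\dots,s_n$. In Step 2 of Lemma 4, apply Lemma 3 inside this subspace, with $\Gamma=G_{\mathcal H}$ and $T$ replaced by $n$. On $\mathcal E$, the list has size at most $C\epsilon^{-n(n-1)}$. Step 3 is unchanged and gives $\rho\ge c\epsilon^{n/d}$. ∎

The sign of $n-T$ in (4) explains the two regimes. When $T<n$, each additional strong signal direction increases the number of tuples that the BS can confuse. When $T>n$, each one decreases it. This restricts the form of every optimal scheme.

**Theorem 2 (One strong direction is necessary).** *Let $T>n$, and consider private schemes with error $\rho\le A_0M^{-T/(2d)}$. Under the inputs of Lemma 4 and for large $M$, with probability at least $1-4K\delta$,*
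$$\lambda_1(G_{\mathcal H})\ge c\qquad\text{and}\qquad\lambda_2(G_{\mathcal H})\le CM^{-1/2},$$
*where the constants also depend on $A_0$. In particular, the $n$ honest signals lie within $O(M^{-1/4})$ of one complex line.*

*Proof.* On the event of Lemma 4, we have $\lambda_1\le C$ and
$$c\epsilon^{-(n-1)T}\le(1+\lambda_1/\epsilon)^{(n-1)T}(1+\lambda_2/\epsilon)^{-(T-n)}.$$
Both eigenvalue bounds follow. The squared distances of the signals from the top eigenvector's span add up to $\sum_{j\ge2}\lambda_j\le C\epsilon$. ∎

**Remark 2.** Without privacy, $D$ is replaced by $2T-1$. This is achieved with $\mu_k=0$ and all $N_j=\lfloor\kappa/\epsilon\rfloor$. The converse follows from Step 1 of Lemma 4 and Markov's inequality, since rank-one matrices of bounded trace meet $O(\epsilon^{-(2T-1)})$ cubes. Privacy therefore lowers the exponent by exactly $(T-1)\min\{1,(T-1)/(n-1)\}$, which is always less than half of it.

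## V. Numerical Illustration

Table I evaluates the exponents for $K=n=8$, the number of clients in the experiments of [1]. The last column corresponds to their model size $d=784$ with one pilot. The entries come from Theorem 1 and Remark 2, not from simulation.

**Table I.** The exponent $D$ in the optimal error $\Theta(M^{-D/(2d)})$.

| $T$ | 2 | 4 | 8 | 16 | 785 |
|---|---|---|---|---|---|
| No privacy | 3 | 7 | 15 | 31 | 1569 |
| Private | 20/7 | 40/7 | 8 | 16 | 785 |
| Strongly private | 20/7 | 40/7 | 8 | 8 | 8 |

In blocks of at most $n$ slots, protection against an arbitrarily large array costs nothing further in the exponent. Beyond $n$ slots, the exponent keeps growing only if the clients can trust the stated array size and noise level.

These are scaling laws in $M$, and we have not optimized the constants. For example, with $K=8$, $d=784$, $M=256$ and an SNR of 10 dB, bound (1) guarantees leakage $0.01$ only for $\beta^2$ of about $10^{-8}$ or less. We do not claim a practical scheme at those sizes.

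## VI. Conclusion

Unknown fading can replace secret keys in over-the-air aggregation, although random orthogonalization at full power is not private. We determined the optimal error of keyless private aggregation in one fading block, up to factors independent of the number of antennas, for every block length $T\ge2$ and every collusion threshold. The common pilot was introduced in [1] to save channel estimation overhead. When the block is longer than the number of honest clients, it also gives optimal privacy-constrained accuracy, and every order-optimal scheme must likewise use a single strong direction. The dependence of the constants on $K$, $T$ and $d$, and the effect of interaction across blocks, remain open.
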